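\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\eps{\varepsilon}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\T{\mathcal{T}}
\def\F{\mathcal{F}}

\title{Gaussian One-Armed Bandit: a Short Proof\\ of the Limit Theorem for Batch Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kolnogorov's limit theorem for the Gaussian one-armed bandit. It states that, as the number of batches grows, the scaled Bayesian risk has a bounded limit satisfying explicit Lipschitz conditions, and that the scaled minimax risk tends to the supremum of this limit over priors. We give a short self-contained proof. Every strategy amounts to a stopping time of one Brownian motion, and rounding a stopping time up to the end of a batch costs at most the loss on one batch. This gives both limits with explicit error bounds. The Lipschitz conditions are read off from the likelihood ratio. One constant in the original statement is false for small parameter sets, and we correct it. The limiting differential equation and the comparison with one-by-one Bernoulli processing, originally derived heuristically, follow as well.
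\end{abstract}

\section{Introduction}

In the one-armed bandit problem a gambler chooses repeatedly between two actions. He knows the income distribution of the first, and can learn that of the second only by using it. In data processing, the actions are an established method and a new one, and each batch of data is handled by a single method.

Formally, $N$ items are split into batches of $M$ items. The income $\xi_n$ from the $n$-th item depends only on the action applied to it. Under the first action it has a known distribution with mean zero. Under the second it is Gaussian with known variance $D$ and unknown mean $m$. A strategy $\sigma$ selects the action for the next batch, possibly at random, from the actions and total incomes of the earlier batches. With $m^\pm=\max(\pm m,0)$, the loss function is
\[
L_N(\sigma,m)=Nm^+-\E_{\sigma,m}\sum_{n=1}^N\xi_n .
\]
The minimax risk on a set $\Theta$ and the Bayesian risk for a prior $\lambda$ are
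\[
R^M_N(\Theta)=\inf_\sigma\sup_{m\in\Theta}L_N(\sigma,m),\qquad
R^B_N(\lambda)=\inf_\sigma\int L_N(\sigma,m)\,\lambda(dm).
\]

The stopping structure of the Bayesian problem goes back to Bradt, Johnson and Karlin~\cite{BJK}. Its Wiener process version was studied by Chernoff and Ray~\cite{CR}. The minimax problem with batches was treated by Kolnogorov for $D=1$ in~\cite{K15} and for general $D$ in~\cite{K19}; see~\cite{K20,K24} for two unknown arms and for unknown variance. The main theorem of~\cite{K19} is Theorem~3.4. It says that the solution $r_\eps(\varrho;x,t)$ of the scaled Bayesian recursion converges, as $\eps=M/N\to0$, to a bounded function $r$ with explicit Lipschitz constants, and that
\begin{equation}\label{a1}
\lim_{N\to\infty}N^{-1/2}R^M_N(\Theta_N)=\sup_\varrho r(\varrho;0,0),\qquad
\Theta_N=\{|m|\le cN^{-1/2}\}.
\end{equation}

The route taken in~\cite{K19} goes through successive transformations of the Bellman equation, two lemmas on the form of the optimal strategy, and five lemmas on the regularity of $r_\eps$. For the passage to the limit it then refers to~\cite{K15}, and for the minimax theorem to~\cite{K11}. A second route starts from the limiting Hamilton--Jacobi--Bellman equation. Adusumilli~\cite{Ad} obtains convergence of Bayesian risks in much more general models this way, using the theory of viscosity solutions; see also~\cite{ZIY}.

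Here we write the limit down and compare it with $r_\eps$ by one inequality,~\eqref{round}. Convergence then needs no regularity estimates, no compactness argument, no threshold property and no differential equation. The devices we use are classical. They are the representation of a bandit by a table of incomes and its reduction to stopping~\cite{BJK,LS}, the removal of memory from a strategy~\cite{DS}, Snell's martingale argument~\cite{Sn}, and the separation proof of the minimax theorem. Rounding of stopping times is also standard; a much finer analysis of the discretization error for time-homogeneous problems is given in~\cite{DW}. Our contribution is to apply the rounding to the loss at each fixed parameter value, and to observe that the whole theorem follows.

The article is organized as follows. Section~\ref{equ} expresses the risks through stopping times. Section~\ref{lim} proves the limit theorem (Theorem~\ref{main}) and then derives two consequences. Section~\ref{bern} treats Bernoulli incomes, and Section~\ref{disc} contains a discussion. No result of~\cite{K11,K15,K19} is used.

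\section{Stopping Times and the Recursive Equation}\label{equ}

We use the invariant variables of~\cite{K19}: $\eps=M/N$, $w=N^{1/2}m\in[-c,c]$ and $c'=c/D$. The prior $\varrho$ of $w$ may be any probability measure on $[-c,c]$. For $x\in\mathbb R$ and $0\le t\le1$ put
\begin{gather*}
h(w,x,t)=\exp\bigl(D^{-1}(xw-tw^2/2)\bigr),\\
g_1(x,t)=\int w^+h(w,x,t)\,\varrho(dw),\qquad
g_2(x,t)=\int w^-h(w,x,t)\,\varrho(dw).
\end{gather*}
Under $\P_w$, let $(Y_s)_{s\ge0}$ be a Brownian motion started at $0$, with drift $w$ and variance $D$ per unit time. Let $U$ be an independent uniform variable, used for randomization, and let $\F_s=\sigma(U,Y_u:u\le s)$. The formula for the Gaussian likelihood ratio and the definition of $h$ give
\begin{equation}\label{lr}
\frac{d\P_w}{d\P_0}\Big|_{\F_s}=h(w,Y_s,s),\qquad
h(w,x,t)\,h(w,y,s)=h(w,x+y,t+s).
\end{equation}
The recursive equation \cite[(3.8)--(3.9)]{K19} is $r_\eps(x,1)=0$ and
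\begin{equation}\label{rec}
r_\eps(x,t)=\min\bigl\{(1-t)g_1(x,t),\ \eps g_2(x,t)+\E_0\,r_\eps(x+Y_\eps,t+\eps)\bigr\}.
\end{equation}
It defines $r_\eps(x,t)=r_\eps(\varrho;x,t)$ whenever $1-t$ is a multiple of $\eps$.

Let $\T(t)$ be the set of $(\F_s)$-stopping times with values in $[0,1-t]$. Let $\T_\eps(t)$ consist of those whose values are multiples of $\eps$. Using the second action for time $\tau$ out of a remaining time $1-t$ gives the loss
\begin{equation}\label{loss}
l(\tau,w,t)=w^+\E_w(1-t-\tau)+w^-\E_w\tau=(1-t)w^+-w\,\E_w\tau .
\end{equation}

\begin{Lemma}\label{l1}
The scaled loss functions $w\mapsto N^{-1/2}L_N(\sigma,N^{-1/2}w)$ of strategies are exactly the functions $l(\tau,\cdot\,,0)$ with $\tau\in\T_\eps(0)$.
\end{Lemma}

\begin{proof}
Given $\sigma$, let the $j$-th batch assigned to the second action earn $N^{1/2}(Y_{j\eps}-Y_{(j-1)\eps})$. Generate the incomes of the first action and all random choices from $U$. Let $\tau$ be the total fraction of the data assigned to the second action. Whether $\sigma$ ever asks for the $(j+1)$-st increment of $Y$ is determined by $U$ and the first $j$ increments. Hence $\tau\in\T_\eps(0)$. Each action is chosen before its income is seen, so the expected total income is $Nm\,\E_w\tau$. The scaled loss is therefore $l(\tau,w,0)$.

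Conversely, let $\tau\in\T_\eps(0)$. Consider the strategy that uses the second action until it switches to the first for good. After $j\ge0$ batches with $Y_{j\eps}=y$, it switches with probability $\P_0(\tau=j\eps\mid\tau\ge j\eps,\,Y_{j\eps}=y)$. Call its switching time $\tau'$. Since $Y$ has independent increments, induction on $j$ shows that the measures $\P_0(\tau\ge j\eps,Y_{j\eps}\in dy)$ and $\P_0(\tau=j\eps,Y_{j\eps}\in dy)$ do not change when $\tau'$ replaces $\tau$. So neither does $\E_w\tau=\E_0[\tau h(w,Y_\tau,\tau)]$.
\end{proof}

The strategy just constructed uses only the numbers of applications of the actions and the cumulative income of the second. Restricting strategies to these statistics, as in~\cite{K19}, therefore changes none of the risks.

\begin{Lemma}\label{l2}
If $1-t$ is a multiple of $\eps$, then
\begin{equation}\label{rep}
r_\eps(\varrho;x,t)=\min_{\tau\in\T_\eps(t)}\int h(w,x,t)\,l(\tau,w,t)\,\varrho(dw).
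\end{equation}
In particular, by Lemma~\ref{l1}, the Bayesian risk is $N^{1/2}r_\eps(\varrho;0,0)$.
\end{Lemma}

\begin{proof}
Let $s,u$ run over multiples of $\eps$ in $[0,1-t]$, and put $Z_s=(x+Y_s,t+s)$. Apply~\eqref{lr} to the events $\{\tau>s\}$ and $\{\tau=s\}$. The integral in~\eqref{rep} becomes
\begin{equation}\label{cost}
\E_0\Bigl[\eps\sum_{s<\tau}g_2(Z_s)+(1-t-\tau)g_1(Z_\tau)\Bigr].
\end{equation}
The process $S_s=\eps\sum_{u<s}g_2(Z_u)+r_\eps(Z_s)$ is integrable, because $g_1,g_2,r_\eps$ lie between $0$ and $ce^{c'|x|}$. By~\eqref{rec} it is a $\P_0$-submartingale, and~\eqref{cost} is at least $\E_0S_\tau\ge S_0=r_\eps(x,t)$. Now take for $\tau$ the first $s$ with $r_\eps(Z_s)=(1-t-s)g_1(Z_s)$. Then $S_{s\wedge\tau}$ is a martingale, and both inequalities are equalities.
\end{proof}

\begin{Lemma}\label{l3}
$N^{-1/2}R^M_N(\Theta_N)=\max_\varrho r_\eps(\varrho;0,0)$.
\end{Lemma}

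\begin{proof}
Denote the left side by $v$. No scaled Bayesian risk exceeds $v$. The scaled loss functions belong to $C[-c,c]$, since $\E_w\tau=\E_0[\tau h(w,Y_1,1)]$. They form a convex set, since one may toss a coin to choose between two strategies. This set is disjoint from the open convex set $G=\{f:\max f<v\}$. By the Hahn--Banach and Riesz theorems there is a nonzero signed measure $\varrho$ with $\int f\,d\varrho\le\int l\,d\varrho$ for all $f\in G$ and all scaled loss functions $l$. Subtracting a nonnegative continuous function keeps $f$ in $G$, so $\varrho\ge0$. Normalize $\varrho$ to have mass one, and let $f$ be a constant increasing to $v$. We obtain $\int l\,d\varrho\ge v$ for all $l$, that is, $r_\eps(\varrho;0,0)\ge v$.
\end{proof}

\section{Limiting Description of the Risks}\label{lim}

Drop the grid from~\eqref{rep} and define, for all $x\in\mathbb R$ and $0\le t\le1$,
\begin{equation}\label{def}
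r(x,t)=r(\varrho;x,t)=\inf_{\tau\in\T(t)}\int h(w,x,t)\,l(\tau,w,t)\,\varrho(dw).
\end{equation}
As in~\cite{K19}, let $d(\varrho_1,\varrho_2)=\int|\varrho_1-\varrho_2|(dw)$. Divide $[-c,0]$ and $[0,c]$ into cells of length $\Delta w$, and let $\varrho^*$ be the piecewise constant density that gives each cell the same mass as $\varrho$ does. Each endpoint is assigned to one adjacent cell.

\begin{Theorem}\label{main}
{\rm(a)} Wherever $r_\eps$ is defined,
\begin{equation}\label{conv}
0\le r_\eps(x,t)-r(x,t)\le\eps g_2(x,t)\le\eps c\,e^{c'|x|}.
\end{equation}
Thus $r_\eps\to r$ as $\eps\to0$, uniformly in $\varrho$, $t$ and bounded $x$.

{\rm(b)} The function $r$, and each $r_\eps$ on its domain, satisfies
\begin{gather}
0\le r(x,t)\le(1-t)\min\bigl(g_1(x,t),g_2(x,t)\bigr)\le c,\label{e1}\\
r(x',t)\le e^{c'|x'-x|}\,r(x,t),\label{e2}\\
0\le r(x,t)-r(x,t+\delta)\le\delta c\bigl(\tfrac12cc'(1-t-\delta)+1\bigr)e^{c'|x|},\label{e3}\\
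|r(\varrho_1;x,t)-r(\varrho_2;x,t)|\le(1-t)\,c\,e^{c'|x|}\,d(\varrho_1,\varrho_2),\label{e4}\\
|r(\varrho^*;x,t)-r(\varrho;x,t)|\le\tfrac12(1-t)A(x)\,e^{c'|x|}\,\Delta w,\label{e5}
\end{gather}
where $0\le\delta\le1-t$ and $A(x)=c'(|x|+c)+1+c/(2D^{1/2})$. In particular, $r$ is continuous, it is $cc'$-Lipschitz in $x$, and $|\partial_xr|\le c'r$ wherever the derivative exists.

{\rm(c)} The minimax risk satisfies
\begin{equation}\label{mm}
0\le N^{-1/2}R^M_N(\Theta_N)-\sup_\varrho r(\varrho;0,0)\le cM/N .
\end{equation}
The supremum is the same over all priors and over priors with a density. Thus~\eqref{a1} holds whenever the number of batches tends to infinity.
\end{Theorem}

\begin{proof}
(a) Since $\T_\eps(t)\subset\T(t)$, we have $r\le r_\eps$. Given $\tau\in\T(t)$, put $\tau_\eps=\eps\lceil\tau/\eps\rceil$. Then $\{\tau_\eps\le j\eps\}=\{\tau\le j\eps\}$, so $\tau_\eps\in\T_\eps(t)$. By~\eqref{loss},
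\begin{equation}\label{round}
l(\tau_\eps,w,t)-l(\tau,w,t)=-w\,\E_w(\tau_\eps-\tau)\le\eps w^-.
\end{equation}
Multiply by $h(w,x,t)$, integrate, and take the infimum over $\tau$.

(b) We estimate the common integrand of~\eqref{rep} and~\eqref{def}, using $0\le l\le c(1-t)$ and $0<h\le e^{c'|x|}$.

The choices $\tau=0$ and $\tau=1-t$ give~\eqref{e1}; its last inequality holds because $h\le1$ when $xw\le0$. The bound $h(w,x',t)\le e^{c'|x'-x|}h(w,x,t)$ gives~\eqref{e2}. The bound $0\le hl\le(1-t)ce^{c'|x|}$ gives~\eqref{e4}.

For~\eqref{e3}, note that
\[
0\le h(w,x,t)-h(w,x,t+\delta)\le\tfrac12\delta cc'e^{c'|x|}.
\]
If $\tau\in\T(t)$, then $l(\tau\wedge(1-t-\delta),w,t+\delta)\le l(\tau,w,t)$, which gives the lower bound. If $\tau\in\T(t+\delta)$, then $l(\tau,w,t)=l(\tau,w,t+\delta)+\delta w^+$. So the integrand at $t$ exceeds that at $t+\delta$ by at most $\tfrac12\delta cc'e^{c'|x|}\cdot c(1-t-\delta)+\delta ce^{c'|x|}$, which gives the upper bound.

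For~\eqref{e5}, differentiate $\E_w\tau=\E_0[\tau h(w,Y_1,1)]$. As $0\le\tau\le1-t$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{der}
|\partial_w\E_w\tau|=D^{-1}|\mathrm{Cov}_w(\tau,Y_1)|\le(1-t)/(2D^{1/2}).
\end{equation}
Hence $|\partial_wl|\le(1-t)\bigl(1+c/(2D^{1/2})\bigr)$ for $w\ne0$. Also $|\partial_wh|\le D^{-1}(|x|+c)e^{c'|x|}$. So $hl$ is Lipschitz in $w$ with constant $(1-t)A(x)e^{c'|x|}$. Draw $w$ from $\varrho$, and then $w^*$ uniformly from the cell of $w$. Then $w^*$ has law $\varrho^*$ and $\E|w^*-w|\le\Delta w/2$, and~\eqref{e5} follows.

(c) Combine Lemma~\ref{l3} with~\eqref{conv} at $x=t=0$. Densities suffice by~\eqref{e5} with $\Delta w\to0$.
\end{proof}

\begin{Remark}
The constants in~\eqref{e1}--\eqref{e4} are those of \cite[(3.14), (3.15), (3.19), (3.21)]{K19}. The remaining estimate \cite[(3.22)]{K19} is~\eqref{e5} with $c'(|x|+c)$ in place of $A(x)/2$. It follows from~\eqref{e5} when $c^2\ge2D$, which covers the numerical experiments of that paper.

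For small $c$ it is false, so some correction is necessary. Take $c=D^{1/2}/4$ and $x=t=0$, where the stated bound is $\Delta w/16$. Let $\varrho$ be uniform on $[-\Delta w/16,\Delta w/16]$. Then $r(\varrho;0,0)\le\Delta w/16$, and $\varrho^*$ is uniform on $[-\Delta w,\Delta w]$. By~\eqref{der}, for $0<w\le c$ and every $\tau$,
\[
l(\tau,w,0)+l(\tau,-w,0)=w(1-\E_w\tau+\E_{-w}\tau)\ge3w/4 .
\]
Hence $r(\varrho^*;0,0)\ge3\Delta w/16$, and the two risks differ by at least $\Delta w/8$.
\end{Remark}

The proof of the limit theorem is now complete. The remaining results justify claims that~\cite{K19} supports numerically or heuristically. Write $V(c)$ for the supremum in~\eqref{mm}. Since the error there is explicit, we may let $c$ grow with $N$. This shows that the limit in \cite[(1.6)]{K19} exists.

\begin{Corollary}
Let $\Theta=\{|m|\le C\}$ with $C>0$ fixed, and let $M=o(N^{1/2})$. Then
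\[
\lim_{N\to\infty}N^{-1/2}R^M_N(\Theta)=\sup_{c>0}V(c)\le\bigl(D/(2e)\bigr)^{1/2}<0.43\,D^{1/2}.
\]
\end{Corollary}

\begin{proof}
The function $V$ is nondecreasing, and for $c=CN^{1/2}$ the error in~\eqref{mm} is $CMN^{-1/2}\to0$. For the bound, put $b=(D/(2e))^{1/2}$ and stop when $Y$ first reaches $-b$, or at time $1$ if that comes earlier. For $w\le0$ the loss is $-w\E_w\tau=-\E_wY_\tau\le b$. For $w>0$ it is at most $w\,\P_w(\inf_sY_s\le-b)=we^{-2wb/D}\le D/(2eb)=b$.
\end{proof}

Next we obtain the limiting equation
\begin{equation}\label{pde}
\min\Bigl((1-t)g_1-r,\ \ \partial_tr+\frac D2\,\partial^2_xr+g_2\Bigr)=0 .
\end{equation}

\begin{Corollary}
On $\mathbb R\times(0,1)$ both entries in~\eqref{pde} are nonnegative, the second as a distribution. The second vanishes on the open set $\Omega_2=\{r<(1-t)g_1\}$. Moreover, $r(x,1)=0$, and $r(x,t)\to0$ as $|x|\to\infty$.
\end{Corollary}

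\begin{proof}
The claims on the first entry and on the boundary values follow from~\eqref{e1}, since $g_1\to0$ as $x\to-\infty$ and $g_2\to0$ as $x\to+\infty$.

Let $1/\eps$ be an integer, and let $a_\eps$ be the second entry in~\eqref{rec} minus $r_\eps$. Then $a_\eps\ge0$, with equality where $r_\eps<(1-t)g_1$. Take $\varphi\in C_c^\infty(\mathbb R\times(0,1))$, extended by zero, and put $\psi=\frac D2\partial_x^2\varphi-\partial_t\varphi$. Summing over the grid and shifting the variables gives
\[
\sum_t\int a_\eps\varphi\,dx=\eps\sum_t\int(g_2\varphi+r_\eps\psi_\eps)\,dx,
\]
where
\[
\psi_\eps(x,t)=\frac{\E_0\varphi(x-Y_\eps,t-\eps)-\varphi(x,t)}{\eps}
=\frac1\eps\int_0^\eps\E_0\psi(x-Y_u,t-u)\,du .
\]
Here $\psi_\eps\to\psi$ in $L^1(dx)$, uniformly in $t$. By~\eqref{conv} and~\eqref{e1}, the sum tends to $\iint(g_2\varphi+r\psi)\,dx\,dt$. The sum is nonnegative if $\varphi\ge0$. If $\varphi$ is supported in $\Omega_2$, then by~\eqref{conv} it is zero for all small $\eps$.
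\end{proof}

A distributional solution of the heat equation with a smooth source is smooth. So on $\Omega_2$ the equation holds in the classical sense.

\section{One-by-One Processing of Bernoulli Incomes}\label{bern}

Now let the incomes equal $1$ or $0$. The first action succeeds with known probability $p\in(0,1)$, and the second with probability $p+wN^{-1/2}$, where $|w|\le c$ and $N$ is large. Put $q=1-p$ and $D=pq$. Losses and risks are defined as before, after subtracting $p$ from each income.

\begin{Theorem}
Let $M/N\to0$; the case $M=1$ is allowed. Then the scaled Bayesian risk of the Bernoulli bandit tends to $r(\varrho;0,0)$ uniformly in $\varrho$, and its scaled minimax risk tends to $V(c)$.
\end{Theorem}

\begin{proof}
Let $\tilde Y_{n/N}=N^{-1/2}(X_n-np)$, where $X_n$ counts the successes in the first $n$ uses of the second action. Their likelihood ratio with respect to $w=0$ is $\tilde h(w,\tilde Y_{n/N},n/N)$, where
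\begin{gather*}
\log\tilde h(w,x,t)=xN^{1/2}(\alpha-\beta)+tN(p\alpha+q\beta),\\
\alpha=\log\Bigl(1+\frac{w}{pN^{1/2}}\Bigr),\qquad
\beta=\log\Bigl(1-\frac{w}{qN^{1/2}}\Bigr).
\end{gather*}
By Taylor's formula, $\tilde h\to h$ uniformly on bounded sets. Also $\tilde h\le1$ when $xw\le0$, because $\alpha-\beta$ has the sign of $w$ and $p\alpha+q\beta\le0$. The walk $\tilde Y$ has independent increments and satisfies~\eqref{lr} with $\tilde h$. So the proofs of Lemmas~\ref{l1}--\ref{l3} and of~\eqref{e1} apply to it. By Lemma~\ref{l3} it suffices to treat the Bayesian risk, and by~\eqref{round} we may take $M=1$.

Fix an integer $K\ge1$ and put $t_j=\lfloor jN/K\rfloor/N$. As in~\eqref{round}, rounding a stopping time up to the grid $\{t_j\}$ costs at most $c(1/K+1/N)$. The proof of Lemma~\ref{l2} does not need equal steps. It shows that the least scaled Bayesian loss on this grid is $\tilde r_0(0)$, where $\tilde r_K=0$ and
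\[
\tilde r_j(x)=\min\bigl\{(1-t_j)\tilde g_1(x,t_j),\
(t_{j+1}-t_j)\tilde g_2(x,t_j)+\E_0\tilde r_{j+1}(x+\eta_j)\bigr\}.
\]
Here $\eta_j=\tilde Y_{t_{j+1}}-\tilde Y_{t_j}$, and $\tilde g_1,\tilde g_2$ are defined with $\tilde h$ in place of $h$. As in~\eqref{e1}, $0\le\tilde r_j\le c$.

We show by backward induction on $j$ that $\tilde r_j(x)\to r_{1/K}(x,j/K)$ as $N\to\infty$, uniformly in $\varrho$ and bounded $x$. The terms with $\tilde g_1,\tilde g_2$ converge because $\tilde h$ does. In the expectation, $\tilde r_{j+1}$ may be replaced by $r_{1/K}(\cdot\,,(j+1)/K)$ with vanishing error. Indeed, the induction hypothesis applies on bounded sets, both functions are bounded by $c$, and $\E_0\eta_j^2\le D$. Then $\eta_j$ may be replaced by $Y_{1/K}$ by the central limit theorem, since weak convergence is uniform over functions that are bounded by $c$ and $cc'$-Lipschitz. This completes the induction.

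By~\eqref{conv}, the scaled Bayesian risk therefore differs from $r(\varrho;0,0)$ by at most $2c/K+o(1)$, uniformly in $\varrho$. It remains to let $K\to\infty$.
\end{proof}

\section{Discussion}\label{disc}

When one action is known, the loss depends on a strategy only through the expected amount of data given to the other action. Batching merely restricts this amount to a grid. In the original units, \eqref{round} says that batches of size $M$ increase the Bayesian and minimax risks on $\{|m|\le C\}$ by at most $CM$. The argument relies on there being a single unknown action, and does not by itself extend to the two-armed bandit.

The threshold form of the optimal strategy, which was not needed above, is also visible from~\eqref{rep}. We have
\[
(1-t)g_1(x,t)-r_\eps(x,t)=\max_{\tau\in\T_\eps(t)}\int w\,h(w,x,t)\,\E_w\tau\,\varrho(dw),
\]
and $wh(w,x,t)$ is nondecreasing in $x$. So if switching to the first action is optimal at $x$, it is optimal at every smaller $x$.

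The value $0.37D^{1/2}$ of the limiting minimax risk and the two-point form of the worst-case prior are numerical findings of~\cite{K19}. They are not part of its limit theorem, and we do not prove them.

\end{document}
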